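\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vp}{\bm{\mathrm{p}}}
\newcommand{\vq}{\bm{\mathrm{q}}}
\newcommand{\vf}{\bm{\mathrm{f}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Analysis of Bandits with Delayed Impact of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem of Tang, Ho and Liu, in which the reward of each of $K$ arms
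depends on a discounted average of the probabilities that the learner has given to that arm.
Their main theorem states a regret upper bound of $\tilde\cO(KT^{2/3})$ over $T$ rounds and a
lower bound of $\Omega(KT^{2/3})$. We give short, self-contained proofs of the stronger upper
bound $\cO(K^{1/3}T^{2/3}(\ln T)^{1/3})$ and of the lower bound $\Omega(K^{1/3}T^{2/3})$.
Each proof treats all discount factors at once. This recovers the original upper bound in
full, and the original lower bound for every fixed $K$. The claimed linear growth of the lower
bound in $K$ is false: for a fixed discount factor, the minimax regret is
$\Theta(K^{1/3}T^{2/3})$.
\end{abstract}

\section{Introduction}

An institution that repeatedly divides a resource among groups also changes those groups.
A lender's past approvals affect who is able to repay today, and past patrols affect what
today's patrol will find. Tang, Ho and Liu~\cite{tang} model this feedback as a bandit
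problem. The learner chooses a probability vector over $K$ arms, and the mean reward of an arm
is an unknown Lipschitz function of the discounted average of its probabilities so far.
Their main theorem says that the best achievable regret grows as $T^{2/3}$.

The original proof has several layers. For the upper bound, it first solves the case without
memory by importance weighting and a gap-dependent counting argument. It then converts the
result to a gap-free bound, and repeats both steps for an algorithm with two-stage phases.
For the lower bound, it passes through two auxiliary combinatorial bandit problems, and it
handles memory by a further reduction that assumes a strictly proper utility.

We show that none of these layers is needed. Our proofs rest on the fact that the learner's
probabilities sum to one. In the upper bound, we keep every error of an arm multiplied by the
probability of that arm. Memory then costs a constant per phase, and the elementary analysis
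of UCB applies directly. In the lower bound, at most one arm can have a discounted average
above $1/2$. The learner can therefore inspect only one hiding place for a bump in each round,
whatever the discount factor.

\paragraph{Related work.}
The model, the use of (arm, probability) pairs as discretized arms, and the idea of holding an
action fixed during a phase are taken from~\cite{tang}. The closest other result that we know
is by Zuo and Joe-Wong~\cite{zuo}. They obtain regret of order $T^{2/3}(\ln T)^{1/3}$ for
Lipschitz resource allocation without memory, by running combinatorial UCB~\cite{chen} on a
grid. Their proof follows the gap-based analysis of Wang and Chen~\cite{wang}, who introduced
the weighting of estimation errors by activation probabilities and whose full version has a
sharper bound for linear rewards. We use that weighting, and we claim nothing new about the
finite problem without memory. Repeating an action to control memory goes back at least to
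Arora, Dekel and Tewari~\cite{arora}. Other models of rewards that depend on past play are
studied in~\cite{malik,khosravi}.

Our tools are classical: optimism~\cite{auerucb} with the textbook summation of confidence
widths~\cite{slivkins}, the exponential martingale behind Freedman's
inequality~\cite{freedman}, and Madow's systematic rounding~\cite{madow}. The lower bound
adapts the change-of-measure argument of~\cite{auerexp} and the bump construction for
continuum-armed bandits~\cite{kleinberg,slivkins}.

\section{Problem Setting}\label{sec:setting}

We use the model of~\cite{tang}, with $K\ge2$ base arms and a known horizon $T\ge2$.

\medskip\noindent\textbf{Action space.}
In round $t$ the learner picks a \emph{meta arm} $\vp(t)$ from the probability simplex
$\cP\subset[0,1]^K$. Base arm $k$ is then activated with probability $p_k(t)$, independently
of the others. The learner sees and collects the reward of every activated arm.

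\medskip\noindent\textbf{Delayed impacts of actions.}
For a discount factor $\gamma\in[0,1)$, with $0^0=1$, the \emph{impact function} is
\begin{equation}\label{eq:impact}
  \vf(t)=\frac{\sum_{s=1}^t\gamma^{t-s}\,\vp(s)}{\sum_{s=1}^t\gamma^{t-s}}\in\cP .
\end{equation}
The problem is called \emph{action-dependent} if $\gamma=0$ and \emph{history-dependent}
otherwise. We write $\beta=\sum_{s\ge1}\gamma^s=\gamma/(1-\gamma)$.

\medskip\noindent\textbf{Rewards and regret.}
An activated arm $k$ pays a freshly drawn reward in $[0,1]$ with mean $r_k(f_k(t))$, where
$r_k:[0,1]\to[0,1]$ is unknown and $1$-Lipschitz. Let $X_k(t)$ be this reward, or $0$ if the
arm is not activated. Let $\E_t$ denote expectation given the first $t-1$ rounds and $\vp(t)$.
Then
\begin{equation}\label{eq:mean}
  X_k(t)\in[0,1],\qquad \mu_k(t):=\E_t[X_k(t)]=p_k(t)\,r_k(f_k(t)).
\end{equation}
A learner who always plays $\vp$ has $\vf(t)=\vp$ and earns $U(\vp)=\sum_kp_kr_k(p_k)$ per
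round. With $U^*=\max_{\vp\in\cP}U(\vp)$, the regret against the best fixed meta arm is
\[
  \reg(T)=\E\sum_{t=1}^T\Big(U^*-\sum_k\mu_k(t)\Big).
\]
We call the term in parentheses the \emph{loss} of round $t$. It is at most $1$.

\section{Overview of Main Results}

\begin{theorem}[Informal]
For every fixed $\gamma\in[0,1)$, a phased UCB algorithm has regret
$\cO(K^{1/3}T^{2/3}(\ln T)^{1/3})$. When $T\ge K$, every algorithm has regret
$\Omega(K^{1/3}T^{2/3})$ on some instance.
\end{theorem}

The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. They compare with
the main theorem of~\cite{tang} (Theorem~3.2 there) as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} attains the rate $\cO(KT^{2/3}(\ln T)^{1/3})$
of~\cite[Theorems~4.2 and~5.1]{tang} and improves it by a factor $K^{2/3}$. The algorithm is
simpler than the original one and does not need to know $\gamma$.
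\item Theorem~\ref{thm:lower} gives the lower bound of~\cite[Theorem~6.1]{tang} for every
fixed $K$ and every $\gamma$. We do not prove $\Omega(KT^{2/3})$ with a constant independent
of $K$, because that statement is false (Remark~\ref{rem:false}).
\end{itemize}
Appendix~\ref{app:nolog}, on which neither proof depends, removes the logarithm from the upper
bound. Hence the dependence of our lower bound on $K$ and $T$ cannot be improved.

\section{Action- and History-Dependent Bandits}\label{sec:upper}

We treat the two cases together, starting with the costs of memory and of discretization.

\begin{lemma}\label{lem:memory}
If $\vp$ is played throughout an interval $I$ of rounds, then for every $k$,
\[
  \sum_{t\in I}\big|\mu_k(t)-p_kr_k(p_k)\big|\le\beta p_k .
\]
\end{lemma}
\begin{proof}
Let $t$ be the $s$-th round of $I$. In the average~\eqref{eq:impact}, the rounds before $I$
have total weight $(\gamma^s-\gamma^t)/(1-\gamma^t)\le\gamma^s$. Thus
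$|r_k(f_k(t))-r_k(p_k)|\le|f_k(t)-p_k|\le\gamma^s$. Multiply by $p_k$ and sum over $s\ge1$.
\end{proof}

For an integer $m\ge1$, let $\cP_m$ be the set of meta arms with all coordinates in
$\{0,1/m,\dots,1\}$.

\begin{lemma}\label{lem:grid}
Some $\vq\in\cP_m$ satisfies $U(\vq)\ge U^*-1/m$.
\end{lemma}
\begin{proof}
Let $\vp$ maximize $U$, let $s_k=p_1+\dots+p_k$ with $s_0=0$, and let $\theta$ be uniform on
$[0,1)$. Put $q_k=(\lfloor ms_k+\theta\rfloor-\lfloor ms_{k-1}+\theta\rfloor)/m$. Then
$\vq\in\cP_m$, $\E q_k=p_k$ and $|q_k-p_k|\le1/m$. Therefore
$\E\,U(\vq)\ge\E\sum_kq_k\big(r_k(p_k)-1/m\big)=U^*-1/m$.
\end{proof}

\subsection{Phased UCB}

Set
\[
  \ell=\lceil2\ln T\rceil,\qquad
  m=\max\big\{1,\ \lfloor(T/(K\ell))^{1/3}\rfloor\big\},\qquad L=m\ell .
\]
A \emph{discretized arm} is one of the $Km$ pairs $(k,x)$ with $x\in\{1/m,\dots,1\}$.
A phase \emph{uses} $(k,x)$ if its meta arm has $p_k=x$. For each pair, the algorithm records
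the total reward $S_k(x)$ that it has paid and the total probability $W_k(x)$ spent on it.
From now on, sums over the coordinates of a meta arm skip the zero coordinates.

\begin{algorithm}[ht]
\caption{Phased UCB}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE Set $S_k(x)=W_k(x)=0$ and $u_k(x)=1$ for every discretized arm $(k,x)$.
\FOR{each phase of $L$ rounds (the last one may be cut short)}
  \STATE Choose $\vp\in\cP_m$ maximizing $\sum_kp_k\,u_k(p_k)$, and play it for the whole phase.
  \FOR{each $k$ with $x:=p_k>0$}
    \STATE Add the rewards of arm $k$ in this phase to $S_k(x)$, and add $Lx$ to $W_k(x)$.
    \STATE Set $u_k(x)=S_k(x)/W_k(x)+2\sqrt{\ell/W_k(x)}$.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $K,T\ge2$ and $\gamma\in[0,1)$, Algorithm~\ref{alg:ucb} satisfies
\[
  \reg(T)\le\Big(13+\frac{6\beta}{\ell}\Big)(K\ell)^{1/3}\,T^{2/3},
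  \qquad\text{where }\ell=\lceil2\ln T\rceil,\quad\beta=\frac{\gamma}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
We may assume $T\ge K\ell$, since otherwise the bound exceeds $T$. Let $\delta=\beta/L$.
Define the \emph{width} of $(k,x)$ as $d_k(x)=4\sqrt{\ell/W_k(x)}$, or $d_k(x)=1$ if the pair
has not yet been used.

\step{Step 1: Bounding the error of the indices.}
We claim that with probability at least $1-2K/T$, at the start of every phase and for every
$(k,x)$,
\begin{equation}\label{eq:conf}
  -\delta\ \le\ u_k(x)-r_k(x)\ \le\ \delta+d_k(x).
\end{equation}
This is clear for unused pairs. Fix $(k,x)$ and an integer $1\le n\le T/L$, and put
$W=nLx\ge\ell$. Let $J_t\in\{0,1\}$ indicate that round $t$ belongs to one of the first $n$
phases that use $(k,x)$. It is determined before the rewards of round $t$ are drawn. Put
$\xi_t=J_t(X_k(t)-\mu_k(t))$ and $M=\sum_{t\le T}\xi_t$. By~\eqref{eq:mean} and
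$X_k(t)^2\le X_k(t)$,
\begin{equation}\label{eq:mart}
  |\xi_t|\le1,\qquad\E_t\xi_t=0,\qquad\E_t\xi_t^2\le xJ_t,\qquad\sum_txJ_t\le W .
\end{equation}
For $|z|\le1$ we have $e^z\le1+z+z^2$. So for $|\lambda|\le1$ we get
$\E_te^{\lambda\xi_t}\le e^{\lambda^2xJ_t}$, and hence
\[
  \E\,e^{\lambda M-\lambda^2W}\le\E\prod_te^{\lambda\xi_t-\lambda^2xJ_t}\le1 .
\]
Markov's inequality with $\lambda=\pm\sqrt{\ell/W}$ shows that $|M|\le2\sqrt{\ell W}$ except
with probability $2e^{-\ell}\le2/T^2$. There are at most $KT$ triples $(k,x,n)$, so this holds
for all of them with probability at least $1-2K/T$.

After exactly $n$ phases have used $(k,x)$, we have $W_k(x)=W$, and Lemma~\ref{lem:memory}
gives
\[
  |S_k(x)-Wr_k(x)|\le|M|+n\beta x\le2\sqrt{\ell W}+\delta W .
\]
Dividing by $W$ proves~\eqref{eq:conf}. In Steps~2 and~3 we assume that~\eqref{eq:conf} holds.

\step{Step 2: Bounding the loss of one phase.}
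Let $\vp$ be the meta arm of a complete phase, and take $\vq$ from Lemma~\ref{lem:grid}.
By~\eqref{eq:conf} and the choice of $\vp$,
\[
  U^*-\frac1m-\delta\ \le\ \sum_kq_ku_k(q_k)\ \le\ \sum_kp_ku_k(p_k)
  \ \le\ U(\vp)+\delta+\sum_kp_kd_k(p_k).
\]
By Lemma~\ref{lem:memory}, the sum of $\sum_k\mu_k(t)$ over the phase is at least
$L(U(\vp)-\delta)$. The loss of the phase is therefore at most
\begin{equation}\label{eq:phase}
  L\Big(\frac1m+3\delta\Big)+\sum_kLp_k\,d_k(p_k).
\end{equation}

\step{Step 3: Summing the widths.}
Suppose that $N$ complete phases use $(k,x)$, and put $V_{k,x}=NLx$. Over those phases, the
pair contributes at most
\[
  Lx+\sum_{n=1}^{N-1}4\sqrt{\frac{\ell Lx}{n}}\ \le\ L+8\sqrt{\ell V_{k,x}}
\]
to the last term of~\eqref{eq:phase}. The probabilities in each round sum to one, so
$\sum_{k,x}V_{k,x}\le T$. By Cauchy--Schwarz, the $Km$ pairs together contribute at most
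$KmL+8\sqrt{\ell KmT}$.

\step{Wrapping up.}
An incomplete last phase loses at most $L$, and the failure of~\eqref{eq:conf} adds at most
$T\cdot2K/T$ to the expected loss. Hence
\begin{equation}\label{eq:total}
  \reg(T)\le\frac Tm+\frac{3\beta T}{m\ell}+KmL+8\sqrt{\ell KmT}+(L+2K).
\end{equation}
Let $R=(K\ell)^{1/3}T^{2/3}$. The choice of $m$ gives $T/m\le2R$, $KmL\le R$ and
$\sqrt{\ell KmT}\le R$. Also $L+2K\le2KmL\le2R$, because $L\ge2$. So~\eqref{eq:total} is at
most $(13+6\beta/\ell)R$.
\end{proof}

\paragraph{Discussions.}
The proof never refers to the suboptimality gap of a meta arm. Steps~2 and~3 take the place of
the auxiliary counters, the sorted gaps and the conversion to a gap-free bound
in~\cite[Appendices~D and~E]{tang}, and of the amortization argument in~\cite{wang,zuo}.

The phase length $L=m\ell$ is what makes this possible in the presence of memory. It is long
enough that the bias $\beta/L$ is of lower order than the grid error $1/m$, so no samples have
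to be discarded while $\vf(t)$ settles. It is short enough that the first uses of all pairs
cost only $KmL\le R$. It also matters that every round of a phase counts as a sample.
Black-box batching~\cite{arora} counts a phase as one sample, which leads to a bound of the
form $T/m+\beta T/L+\sqrt{KmLT}$ and hence only to the exponent $3/4$.

\subsection{Extension to General Impact Functions and Feedback}

Suppose that $\vf$ is any impact function with the following property, for some number $\beta$
and some $G$-Lipschitz maps $g_k:[0,1]\to[0,1]$. Whenever $\vp$ is played throughout an
interval $I$, we have $\sum_{t\in I}|f_k(t)-g_k(p_k)|\le\beta$ for every $k$. This includes
geometric convergence to a Lipschitz limit, as in~\cite[Section~5.2]{tang}. Replace $r_k$ by
$r_k\circ g_k$ in the definition of $U$ and in the analysis. Then Lemma~\ref{lem:memory} holds
by assumption, Lemma~\ref{lem:grid} holds with error $G/m$, and a fixed meta arm earns at most
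$TU^*+\beta$ in total. So~\eqref{eq:total} holds with $GT/m+\beta$ as its first term.

The only property of the feedback that we used is~\eqref{eq:mean}. Theorem~\ref{thm:upper}
therefore also holds when exactly one arm is drawn from $\vp(t)$, a case for
which~\cite{tang} gives $\tilde\cO(K^{4/3}T^{2/3})$. It holds as well when $\vp(t)$ is a
fractional allocation, with $X_k(t)$ equal to $p_k(t)$ times the observed unit reward.

\section{Matching Lower Bounds}\label{sec:lower}

We compare a flat instance with an instance that has one bump. We use the chain rule for
relative entropy and Pinsker's inequality, which bounds the total variation distance between
$P$ and $Q$ by $\sqrt{\KL(P\|Q)/2}$ (see~\cite[Chapters~14 and~15]{lattimore}).

\begin{theorem}\label{thm:lower}
Let $T\ge K\ge2$ and $\gamma\in[0,1)$. For every algorithm, possibly randomized and with
knowledge of $\gamma$, there is an instance with Bernoulli rewards on which
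$\reg(T)\ge K^{1/3}T^{2/3}/80$.
\end{theorem}

\begin{proof}
Let $n=\lceil4(T/K)^{1/3}\rceil$ and $h=1/(4n)$. Then $Kn\ge8$ and $n\le5(T/K)^{1/3}$.

\step{Step 1: Placing the bump.}
In instance $0$, every $r_k$ is identically $1/2$. Take $n$ disjoint open intervals of length
$2h$ inside $(1/2,1)$. Since $\vf(t)\in\cP$, at most one of its coordinates exceeds $1/2$. So
in each round, $f_k(t)\in I$ holds for at most one of the $Kn$ choices of an arm $k$ and an
interval $I$. Fix a choice for which $N=|\{t\le T:f_k(t)\in I\}|$ has expectation at most
$T/(Kn)$ in instance $0$. Let $c$ be the midpoint of $I$. Instance $1$ differs from instance
$0$ only in that
\[
  r_k(x)=\tfrac12+\max\{0,\,h-|x-c|\}.
\]

\step{Step 2: Information inequality.}
Let $P_0$ and $P_1$ be the laws of the full history of actions, activations and rewards in the
two instances. Given the past, the two instances differ only in the reward of arm $k$, and only
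when $f_k(t)\in I$. The relative entropy of that reward is at most
$-\frac12\ln(1-4h^2)\le4h^2$. By the chain rule,
\[
  \KL(P_0\|P_1)\le4h^2\,\E_{P_0}N\le\frac{T}{4Kn^3}\le\frac1{256}.
\]
As $0\le N\le T$, Pinsker's inequality gives $\E_{P_1}N\le T/8+T/\sqrt{512}\le T/4$.

\step{Wrapping up.}
In instance $1$, a fixed meta arm with $p_k=c$ earns $1/2+ch\ge1/2+h/2$ per round. The
learner's mean reward is at most $1/2+h$ in the $N$ rounds with $f_k(t)\in I$, and it is $1/2$
in all other rounds. Thus
\[
  \reg(T)\ge\frac{hT}2-h\,\E_{P_1}N\ge\frac{hT}4=\frac T{16n}\ge\frac{K^{1/3}T^{2/3}}{80}.
  \qedhere
\]
\end{proof}

\begin{remark}[The dependence on $K$]\label{rem:false}
Theorem~6.1 of~\cite{tang} states a lower bound of $\Omega(KT^{2/3})$ for $K\ge4$ and $T>2K$.
Since $\reg(T)\le T$, the case $T=2K+1$ already rules out a constant independent of $K$.
Longer horizons do not help: Theorem~\ref{thm:upper} rules it out when $T$ is polynomial in
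$K$, and Theorem~\ref{thm:nolog} rules it out however large $T$ is. The proof
in~\cite[Appendix~F]{tang} scores a meta arm by the unweighted sum $\sum_kr_k(p_k)$, whose
optimum there is $K(1/2+\epsilon)$. The utility in the model is the weighted sum
$U(\vp)\le1$.
\end{remark}

\section{Conclusion and Future Work}

The $T^{2/3}$ rate for bandits with delayed impact follows from one optimism argument and one
change of measure, with no separate treatment of the history-dependent case. The same
arguments show that the correct dependence on the number of arms is $K^{1/3}$. We have not
determined the optimal dependence on $\gamma$ as $\gamma\to1$, nor the regret against the best
dynamic policy.

\appendix

\section{Removing the Logarithm}\label{app:nolog}

This appendix serves only to show that Theorem~\ref{thm:lower} is sharp for all $T\ge K$.
As in the analysis of MOSS~\cite{audibert}, we let confidence bounds fail and pay for the
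failures in expectation. As in UCB2~\cite{auerucb}, we refresh an index only at geometrically
spaced sample sizes.

\begin{theorem}\label{thm:nolog}
There are an absolute constant $C$ and an algorithm such that
$\reg(T)\le C(1+\beta)K^{1/3}T^{2/3}$ for all $T\ge K\ge2$ and $\gamma\in[0,1)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:ucb} with $L=m=\lfloor(T/K)^{1/3}\rfloor$ and a different index update.
The index $u_k(x)$ changes only when the number of phases that have used $(k,x)$ reaches $2^i$
for some $i\ge0$. At that moment $W_k(x)$ equals $W_i:=2^iLx\ge1$, and we set
\[
  u_k(x)=S_k(x)/W_i+b_i,\qquad b_i=m^{1/2}W_i^{-3/4}+1/m .
\]
Let $M_i$ be the sum $M$ from the proof of Theorem~\ref{thm:upper} with $n=2^i$. Put
$Z_i=Z_i(k,x)=\max\{0,\,|M_i|/W_i-b_i\}$ and $\delta=\beta/L$. While this index is in force,
Lemma~\ref{lem:memory} gives
\begin{equation}\label{eq:conf2}
  -\delta-Z_i\ \le\ u_k(x)-r_k(x)\ \le\ \delta+2b_i+Z_i .
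\end{equation}

\step{Step 1: Bounding the expected failures.}
Let $Y_t=\xi_1+\dots+\xi_t$ be the partial sums of $M_i$. By~\eqref{eq:mart},
\[
  \E_t\big[Y_t^4-Y_{t-1}^4\big]\le xJ_t\big(6Y_{t-1}^2+4|Y_{t-1}|+1\big)
  \le xJ_t\big(8Y_{t-1}^2+3\big).
\]
Doob's $L^2$ inequality and~\eqref{eq:mart} give $\E\max_tY_t^2\le4\E Y_T^2\le4W_i$. Summing
over $t$, we get $\E M_i^4\le W_i(32W_i+3)\le35W_i^2$. Now $Z_i\le(M_i/W_i)^4/b_i^3$. With
$z_i=W_i/m^2$ we have $b_i=(z_i^{-3/4}+1)/m$, so
\[
  \E Z_i\le\frac{35}{W_i^2b_i^3}\le\frac{35}m\min\big\{z_i^{1/4},\,z_i^{-2}\big\}.
\]
Since $z_{i+1}=2z_i$, summing geometric series on each side of $z=1$ yields
\begin{equation}\label{eq:fail}
  \sum_i\E Z_i=\cO(1/m),\qquad\sum_iW_i\,\E Z_i=\cO(m).
\end{equation}

\step{Step 2: Summing the losses.}
Repeat Step~2 of Theorem~\ref{thm:upper} with~\eqref{eq:conf2}. A complete phase loses at
most~\eqref{eq:phase}, where a used pair now has width $2b_i+Z_i$, plus the extra term
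$L\sum_kq_k\sum_iZ_i(k,q_k)$. As $\vq$ is not random, \eqref{eq:fail} bounds the expected
total of the extra terms by $\cO(T/m)$.

At most $2^i$ phases use $(k,x)$ while its $i$-th index is in force. With $V_{k,x}$ as before,
the widths of this pair therefore contribute at most
\[
  L+\sum_iW_iZ_i+\sum_{i:\,W_i\le V_{k,x}}2W_ib_i .
\]
The last sum is $\cO(m^{1/2}V_{k,x}^{1/4}+V_{k,x}/m)$, and
$m^{1/2}V^{1/4}=m^{3/4}(V/m)^{1/4}\le m+V/m$ for all $V\ge0$. Sum over the $Km$ pairs, using
\eqref{eq:fail} and $\sum_{k,x}V_{k,x}\le T$, and add $L$ for an incomplete last phase. This
gives
\[
  \reg(T)=\cO\big(Km^2+(1+\beta)T/m\big)=\cO\big((1+\beta)K^{1/3}T^{2/3}\big).\qedhere
\]
\end{proof}

\end{document}
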